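# The Price of Adaptive Adversaries in Distributed Projection-Free Online Learning with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization in which $n$ learners reach the feasible set through a linear optimization oracle. For smooth losses fixed in advance, sampled and blocked Follow-the-Perturbed-Leader has $\mathcal O(T^{2/3})$ regret. We ask what is possible when the losses react to past decisions. We prove a lower bound for all randomized algorithms that stay feasible on every set. It depends on how much of the network each local loss observes and on how quickly it reacts. With unrestricted messages between neighbors, we match it up to a universal constant on every set that admits a perturbation with dimension-free stability, and the hard set is of this kind. For example, consider such sets with a complete graph, constant smoothness, one call per learner per round, and $T^{1/6}\le n\le T^{1/3}$. The optimal regret is $\Theta((nT)^{2/3})$ for oblivious losses, $\Theta((nT)^{5/7})$ if each local loss observes its own learner, and $\Theta((nT)^{3/4})$ if it observes all learners. For a single learner, adaptive smooth losses force $\Omega(T^{3/4})$ regret already in dimension $\mathcal O(\sqrt T)$.

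## Introduction

In distributed online convex optimization (D-OCO), $n$ learners occupy the nodes of a connected graph. In round $t$, learner $i$ plays a point $\mathbf x_{t,i}$ of a convex set $\mathcal K\subset\mathbb R^d$ and then sees a local loss $f_{t,i}$. Its decision is charged the losses of all nodes, so its regret is

$$\mathrm{Regret}_i=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x_{t,i})-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x).\tag{1}$$

Projection-free methods access $\mathcal K$ only by optimizing linear functions over it. Wang et al. (2023) showed that such a method can profit from smooth losses. Their algorithm, D-OSPA, averages $T^{1/3}$ perturbed leaders and plays the average for $T^{1/3}$ rounds. For fixed $n$, $d$ and network, this lowers the regret from $\mathcal O(T^{3/4})$ to $\mathcal O(T^{2/3})$.

Their analysis assumes an oblivious adversary. The sampling error is then independent of the loss, and only its variance matters. A loss that reacts to past decisions can instead align itself with an error that persists for a whole block. In a network, the natural form of reaction is local: the data at a node respond to the model deployed at that node. This creates a conflict with no centralized counterpart. Sharing oracle answers reduces the sampling error, but it shows the same error to more of the losses.

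We determine the cost of this conflict. We split the nodes into $p$ equal cells and let each loss observe the decisions in its own cell with a lag of $\tau$ rounds. Our contributions are as follows.

- We prove a regret lower bound for every graph, every $p$ and $\tau$, every smoothness level, and every integer number of oracle calls per learner per round (Theorem 1). It covers all randomized algorithms that stay feasible on every set.
- We give a sampling and blocking method that shares oracle answers only within groups of cells (Theorem 2). It uses messages of unrestricted size. It matches the lower bound up to a universal constant on sets with an $\mathcal O(1)$-stable perturbation (Definition 3), which include the hard set. On arbitrary sets its bound has a dimension factor, as that of D-OSPA does.
- On sets with an $\mathcal O(1)$-stable perturbation, with constant $n$, constant smoothness and one call per round, $\mathcal O(T^{2/3})$ regret can be guaranteed if and only if $\tau=\Omega(T^{1/3})$. This threshold is the block length of D-OSPA.

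| Each local loss observes | Order of the optimal regret |
|---|---|
| no decisions | $n\sqrt T+(nT)^{2/3}$ |
| its own learner | $n\sqrt T+\min\{T,\ n^{1/2}T^{3/4}+(nT)^{5/7}\}$ |
| all learners | $n\sqrt T+\min\{T,\ (nT)^{3/4}\}$ |

Table 1: Theorems 1 and 2 for the complete graph, unit constants, one call per learner per round, and sets with an $\mathcal O(1)$-stable perturbation. The last two rows have $\tau=1$. The lower bound in the first row is essentially due to Aggarwal (2026).

## Related Work

### Projection-Free Methods and Lower Bounds in Centralized OCO

Online Frank-Wolfe (Hazan and Kale 2012) has dimension-free $\mathcal O(T^{3/4})$ regret. Hazan and Minasyan (2020) obtained $\mathcal O(\sqrt d\,T^{2/3})$ for smooth losses by sampling and blocking Follow-the-Perturbed-Leader (FPL; Kalai and Vempala 2005).

Three recent papers give lower bounds, all with oblivious losses. Sinha (2026) proved $\Omega(T^{3/4})$ for deterministic learners. Weibel et al. (2026) proved it for randomized learners in dimension of order $T^{7/2}$. Both use linear losses, so smoothness cannot help without some restriction on the set. As Weibel et al. point out, linear losses cannot give this bound for randomized learners in dimension $o(T)$, because FPL has regret $\mathcal O(d^{1/4}\sqrt T)$ (Abernethy et al. 2014).

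The closest work is Aggarwal (2026). For $H$ oracle calls and normalized smoothness $\kappa$, he proves the lower bound $\Omega(T\min\{H^{-1/4},(\kappa/H)^{1/3}\})$, even if the learner is given an inscribed ball. For $H=T$, this is $T^{2/3}$ at constant $\kappa$, and it reaches $T^{3/4}$ only when $\kappa\gtrsim T^{1/4}$. Our adaptive bound reaches $T^{3/4}$ as soon as $\kappa\ge T^{-1/4}$.

We take three ingredients from his paper: the product of a cube and a simplex, the phases that make old oracle answers useless, and the reduction in Lemma 2. The simplex argument goes back to Jaggi (2013) and Lan (2013). The adaptive losses, their analysis across cells and lags, and the matching algorithm are the contributions of this paper.

### Projection-Free Methods and Lower Bounds in D-OCO

Zhang et al. (2017) and Wan, Tu, and Zhang (2020) gave distributed methods with $\mathcal O(T^{3/4})$ regret, and Wang et al. (2023) treated smooth losses. Wan et al. (2024) proved nearly tight bounds on the effect of the network. The network term in Theorem 1 uses the same kind of delay argument as theirs. Data that react to a node's own predictions appear in the work of Yuan, Proutiere, and Shi (2026, Section 6.3) on distributed regression. We know of no earlier oracle lower bound that depends on what the adversary observes.

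## Main Results

### Preliminaries

All norms are Euclidean, and $G,D,\beta>0$.

**Assumption 1.** *The set $\mathcal K$ is convex and compact, and $\|\mathbf x\|\le D$ on $\mathcal K$. The learners are given a point $\mathbf x_0\in\mathcal K$ and an oracle $\mathcal O_{\mathcal K}(\mathbf z)\in\operatorname{argmax}_{\mathbf x\in\mathcal K}\langle\mathbf z,\mathbf x\rangle$.*

**Assumption 2.** *Each $f_{t,j}:\mathbb R^d\to\mathbb R$ is convex and differentiable. Its gradient has norm at most $G$ and is $\beta$-Lipschitz.*

**Assumption 3.** *The graph has diameter $\Delta$. In each round, every learner calls the oracle, plays, observes its loss, and then sends arbitrary messages to its neighbors.*

**Definition 1.** *Fix a partition of the nodes into $p$ cells of size $n/p$ and an integer $\tau\ge1$, both known to the learners. A $(p,\tau)$-adversary draws a seed $\omega$ independently of the learners' randomness. Each $f_{t,j}$ is a function of $\omega$ and of the decisions made in the cell of $j$ in rounds up to $t-\tau$.*

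We call the adversary *oblivious* if $\tau\ge T$, *locally adaptive* if $(p,\tau)=(n,1)$, and *fully adaptive* if $(p,\tau)=(1,1)$. It never sees queries, messages or the current decisions.

**Definition 2.** *Let $m\ge1$ be an integer, $M=nm$ and $H=MT$. An algorithm is admissible if it makes at most $H$ oracle calls in total and its decisions are almost surely feasible, for every set, oracle, initial point and adversary as above.*

Thus each learner has $m$ calls per round on average. An admissible algorithm may be tuned for a particular set, but it must stay feasible when the oracle belongs to another one. D-OSPA is admissible with $m=1$.

**Definition 3.** *Let $\nu$ be a law on $\mathbb R^d$ with a density and mean zero, and let*
$$\varphi(\mathbf z)=\mathbb E_{\mathbf v\sim\nu}\max_{\mathbf x\in\mathcal K}\langle\mathbf z+\mathbf v,\mathbf x\rangle .$$
*For $\Lambda\ge1$, we call $\nu$ a $\Lambda$-stable perturbation for $\mathcal K$ if $\varphi(\mathbf 0)\le D$ and $\nabla\varphi$ is $\Lambda D$-Lipschitz.*

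**Remark 1.** Since $\nu$ has a density, the maximizer is almost surely unique, and $\nabla\varphi(\mathbf z)=\mathbb E\,\mathcal O_{\mathcal K}(\mathbf z+\mathbf v)$. The Gaussian $\mathcal N(\mathbf 0,I/d)$ is $\sqrt d$-stable for every set. Indeed, $\mathbb E\|\mathbf v\|\le1$, and by Pinsker's inequality the densities of $\mathbf z+\mathbf v$ and $\mathbf z'+\mathbf v$ are within $\sqrt d\,\|\mathbf z-\mathbf z'\|$ in $L^1$.

With $\kappa=\beta D/G$, both theorems are stated in terms of

$$\Psi(X)=\min\left\{X^{-1/4},\ \ \Big(\frac\kappa X\Big)^{1/3}+\frac{\kappa}{M\tau},\ \ (pX)^{-1/4}+\Big(\frac{\kappa}{X^2}\Big)^{1/7}\right\}.\tag{2}$$

### The Lower Bound

**Theorem 1.** *Fix any graph, cells, $\tau,m,T,G,D$ and $\beta$, and let*
$$\varepsilon^*=\min\Big\{1,\ \sqrt{(1+\Delta)/T}+\Psi(H)\Big\}.$$
*There are a polytope $\mathcal K$ in dimension $\mathcal O((\varepsilon^*)^{-2})$ with a $2$-stable perturbation, an oracle, an initial point and a $(p,\tau)$-adversary, satisfying Assumptions 1 and 2, such that every admissible algorithm under Assumption 3 has*
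$$\max_i\mathbb E[\mathrm{Regret}_i]\ge10^{-6}\,nGDT\,\varepsilon^*.\tag{3}$$

### A Matching Method

Algorithm 1 keeps the sampling and blocking of Hazan and Minasyan (2020) and Wang et al. (2023). It adds one parameter, the number $q$ of groups that play independent sample averages. Write

$$\nabla_{t,j}=\nabla f_{t,j}(\mathbf x_{t,j}),\qquad \mathbf g_t=\frac1n\sum_{j}\nabla_{t,j},\qquad \mathbf z_t=\sum_{r\le t}\mathbf g_r .$$

---
**Algorithm 1: Partially Pooled Follow-the-Perturbed-Leader**

**Input:** a $\Lambda$-stable perturbation $\nu$, block length $k$, number of groups $q\le p$.

**Initialization:** Split the cells into $q$ groups of at most $\lceil p/q\rceil$ cells. Set $s=\lfloor Mk/q\rfloor$ and $\eta=1/(G\sqrt{2\Lambda(k+\Delta)T})$. Learners forward all gradients and oracle answers to their neighbors.

For block $b$, which consists of rounds $(b-1)k+1,\dots,bk$, let $t_b=(b-2)k-2\Delta$. If $t_b<0$, all learners play $\mathbf x_0$ in this block. Otherwise:

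1. In each of the rounds $t_b+\Delta+1,\dots,t_b+\Delta+k$, every learner computes $m$ answers $\mathcal O_{\mathcal K}(-\eta\mathbf z_{t_b}+\mathbf v)$ with independent $\mathbf v\sim\nu$.
2. A fixed rule assigns $s$ of these $Mk$ answers to each group, without overlap.
3. Throughout block $b$, every learner plays the average of its group's answers.

---

Data produced in round $t$ are known everywhere by the end of round $t+\Delta$. Hence $\mathbf z_{t_b}$ is available in step 1, and the answers arrive by the end of round $t_b+2\Delta+k=(b-1)k$. The sampling windows of different blocks are disjoint, so each learner makes at most $m$ calls per round. Every decision is an average of feasible points, so the algorithm is admissible.

**Theorem 2.** *Under Assumptions 1, 2 and 3, let $\nu$ be $\Lambda$-stable for $\mathcal K$. For suitable $k$ and $q$, against every $(p,\tau)$-adversary and for every learner $i$, Algorithm 1 guarantees*
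$$\mathbb E[\mathrm{Regret}_i]\le nGDT\,\min\Big\{2,\ 6\sqrt{\Lambda(1+\Delta)/T}+13\,\Psi(H/\Lambda)\Big\}.\tag{4}$$

**Remark 2.** For any constant $\Lambda\ge2$, the minimax regret over sets with a given $\Lambda$-stable perturbation is therefore $\Theta(nGDT\varepsilon^*)$. Table 1 follows by substitution, using $(nT)^{2/3}\le T+n\sqrt T$. For constant $n$, $m$ and $\kappa$, the rate is $\Theta(\min\{T^{3/4},\,T^{2/3}+T/\tau\})$.

**Remark 3.** Exact consensus can be harmful. If all learners always play the same point, a locally adaptive adversary can simulate a fully adaptive one. In the setting of Table 1 with $T^{1/6}\le n\le T^{1/3}$, every such admissible algorithm has worst-case regret $\Omega((nT)^{3/4})$. To reach $(nT)^{5/7}$, the learners must disagree.

The theorems also separate the two classical adversaries with no stability assumption.

**Corollary 1.** *Let $n=m=G=D=1$, $\beta=T^{-1/4}$ and $d=\lceil C\sqrt T\rceil$, where $C$ is a large universal constant. Against oblivious adversaries, one algorithm has expected regret $\mathcal O(T^{2/3})$ on every set in $\mathbb R^d$ satisfying Assumption 1. Against a fully adaptive adversary, every admissible algorithm has expected regret $\Omega(T^{3/4})$ on some such set. The lower bound also holds for all larger $\beta$.*

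*Proof.* For the upper bound, apply Theorem 2 with $\tau=T$ and the Gaussian of Remark 1, so that $\Lambda=\mathcal O(T^{1/4})$. For the lower bound, $p=\tau=1$ and $\kappa\ge T^{-1/4}$ give $\Psi(T)=T^{-1/4}$. Apply Theorem 1, padding its construction with zero coordinates. ∎

## Theoretical Analysis

The lower bound faces one main difficulty.

> A cell sees only its own learners. They can conceal the answers that the network is reusing by playing different random mixtures of them.

Our adversary does not try to identify these answers. Each cell charges for correlation with the sum of its own past decisions, and it adds a quadratic penalty. Because (1) evaluates every decision on every loss, these charges add up to the squared norm of a network-wide sum that no single cell knows. Each cell's rule is a form of online gradient ascent. The use of past outputs to attack a reused sample is also familiar from adaptive data analysis (Hardt and Ullman 2014).

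### Proof of Theorem 1

Define

$$\varepsilon_1=\min\Big\{1,\sqrt{\tfrac{1+\Delta}T}\Big\},\qquad \varepsilon_2=\min\Big\{H^{-1/4},\big(\tfrac\kappa H\big)^{1/3}\Big\},$$

$$\varepsilon_3=\min\Big\{H^{-1/4},\ \tfrac{\kappa}{M\tau},\ \max\big\{(pH)^{-1/4},\big(\tfrac{\kappa}{H^2}\big)^{1/7}\big\}\Big\},$$

and let $\varepsilon=\max\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}\in[T^{-1/2},1]$. From (2), $\Psi(H)\le\varepsilon_2+2\varepsilon_3$, so $\varepsilon^*\le4\varepsilon$.

Set $L=\lceil\varepsilon^2T\rceil$, $B=\lfloor T/L\rfloor$ and $N=\lceil(14400/\varepsilon)^2\rceil$. Then

$$ML\le2\varepsilon^2H,\qquad B^{-1/2}\ge\varepsilon,\qquad BL\ge T/2.\tag{5}$$

We work on the set

$$\mathcal K_0=[-B^{-1/2},B^{-1/2}]^B\times\Big\{\mathbf u\in\mathbb R^N_{\ge0}:\sum_lu_l=1\Big\},$$

whose points we write as $(\mathbf y,\mathbf u)$. It has radius $\sqrt2$ and lies in dimension $B+N=\mathcal O(\varepsilon^{-2})$. The oracle returns the first maximizing vertex in a fixed order, and $\mathbf x_0$ is any vertex.

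We will construct $\kappa$-smooth convex losses with gradient norm at most $4$ such that

$$\max_i\mathbb E[\mathrm{Regret}_i]\ge n\varepsilon T/9600.\tag{6}$$

Replacing $\mathcal K_0$ by $(D/\sqrt2)\mathcal K_0$ and each $f$ by $\frac{GD}{4\sqrt2}f(\sqrt2\,\cdot/D)$ then gives Assumptions 1 and 2 and the bound (3). Stability is unchanged by this scaling, and we check it first.

**Lemma 1.** *The uniform law on $[-B^{-1/2},B^{-1/2}]^B\times[-\frac12,\frac12]^N$ is $2$-stable for $\mathcal K_0$.*

*Proof.* The function $\varphi$ is the sum of a cube part and a simplex part, and each is at most $1/2$ at the origin. The gradient of the cube part clips each coordinate to $[-B^{-1/2},B^{-1/2}]$, so it is $1$-Lipschitz.

The gradient of the simplex part has entries $\pi_l(\mathbf z)=\Pr[l\text{ maximizes }z_l+v_l]$. The density of $v_l$ is at most $1$, so raising $z_l$ by $\delta$ raises $\pi_l$ by at most $\delta$. It lowers the other entries by the same total amount. Thus $\pi$ is Lipschitz, and almost everywhere its Jacobian is a symmetric matrix whose columns have $\ell_1$ norm at most $2$. Its spectral norm is therefore at most $2$. ∎

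From now on, $\mathbf x_0$ counts as one extra oracle answer, obtained in round 1. The next lemma adapts the feasibility reduction of Aggarwal (2026).

**Lemma 2.** *Almost surely, every decision of an admissible algorithm on $\mathcal K_0$ lies in the convex hull of the answers obtained so far by all learners.*

*Proof.* For each set $U$ of vertices containing $\mathbf x_0$, run the algorithm on $\operatorname{conv}U$ with the oracle that returns the first maximizer in $U$. Use the same randomness and the same adversary as in the run on $\mathcal K_0$. There are finitely many $U$, so almost surely all these runs are feasible.

Now let $U$ be the set of answers obtained on $\mathcal K_0$ before the decisions of round $t$. If the first maximizer among all vertices lies in $U$, it is also the first maximizer in $U$. By induction, the runs on $\mathcal K_0$ and on $\operatorname{conv}U$ agree up to and including those decisions. Hence the decisions lie in $\operatorname{conv}U$. ∎

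**Making old answers useless.** Divide the first $BL$ rounds into $B$ phases of length $L$, and let all later losses be zero. The seed consists of independent uniform signs $\sigma_1,\dots,\sigma_B$. The losses in phase $b$ use only $\sigma_1,\dots,\sigma_b$ and past decisions. Each of them contains the affine term

$$\ell_b(\mathbf y)=\sum_{a=1}^b\frac1a\big(B^{-1/2}-\sigma_{b+1-a}\,y_{b+1-a}\big).$$

This term is nonnegative on $\mathcal K_0$, and its gradient has norm at most $\pi/\sqrt6$.

Call an answer *$b$-useful* if it was obtained by the end of phase $b$ and has $\ell_b<\varepsilon/2$. Call phase $b$ *sparse* if there are at most $J=72ML$ such answers.

**Lemma 3.** *The expected number of sparse phases is at least $B/2$.*

*Proof.* List the at most $H+1$ answers chronologically, and fix a position in the list. Condition on this answer being obtained in phase $b'$, and on its value. These are determined by the learners' randomness and $\sigma_1,\dots,\sigma_{b'}$, so the later signs remain independent and uniform.

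Let $b=b'+r$ with $r\ge1$. Let $X_a$ indicate that coordinate $b+1-a$ of the answer has sign different from $\sigma_{b+1-a}$. Then $X_1,\dots,X_r$ are independent fair bits, and by (5),

$$\ell_b\ge2B^{-1/2}\sum_{a\le r}\frac{X_a}a\ge\frac{2\varepsilon}r\sum_{a\le r}X_a .$$

The answer is $b$-useful only if $\sum_{a\le r}X_a<r/4$. By Hoeffding's inequality, this has probability at most $e^{-r/8}$. So the answer is useful in at most $\sum_{r\ge0}e^{-r/8}<9$ phases in expectation.

The expected number of useful answers, summed over all phases, is therefore at most $9(H+1)\le18MT\le36MLB=JB/2$. Each phase that is not sparse contributes more than $J$ to this sum. ∎

Let $A_b\subseteq[N]$ be the set of simplex coordinates used by the $b$-useful answers, and write $\mathbf u(A)=\sum_{l\in A}u_l$. In a sparse phase, $|A_b|\le J$. By Lemma 2, a decision $(\mathbf y,\mathbf u)$ in phase $b$ is a mixture of answers. Since $\ell_b\ge0$ on $\mathcal K_0$, the answers that are not $b$-useful have total weight at most $2\ell_b(\mathbf y)/\varepsilon$. Hence

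$$\mathbf u(A_b)\ge1-2\ell_b(\mathbf y)/\varepsilon.\tag{7}$$

Let $h$ be the Huber function, equal to $\frac\kappa2\|\mathbf u\|^2$ if $\|\mathbf u\|\le1/\kappa$ and to $\|\mathbf u\|-\frac1{2\kappa}$ otherwise. It is convex, $1$-Lipschitz and $\kappa$-smooth, and $h(\mathbf u)\ge\frac12\min\{\kappa\|\mathbf u\|^2,\|\mathbf u\|\}$. Define the cost of phase $b$ as

$$\Pi_b=\frac1{n^2}\sum_{t\in\text{phase }b}\ \sum_{i,j}f_{t,j}(\mathbf x_{t,i}).$$

**The adaptive adversary.** Let $\mu=2/(M\varepsilon)$. Within a phase, number the rounds $t=1,\dots,L$, and let $\hat{\mathbf u}_{t,c}$ be the average simplex part of the decisions in cell $c$. Each cell keeps a sum $\mathbf S_{t,c}=\mathbf S_{t-1,c}+\mathbf w_{t,c}$, where $\mathbf S_{t,c}=\mathbf 0$ for $t\le0$ and

$$\mathbf w_{t,c}=\begin{cases}\hat{\mathbf u}_{t,c}&\text{if }\|\hat{\mathbf u}_{t,c}\|\le1/\kappa\text{ and }\|\mathbf S_{t-1,c}\|<\mu,\\ \mathbf 0&\text{otherwise.}\end{cases}$$

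Every node $j$ in cell $c$ receives the loss

$$f_{t,j}(\mathbf y,\mathbf u)=\ell_b(\mathbf y)+\frac1\mu\langle\mathbf S_{t-\tau,c},\mathbf u\rangle+h(\mathbf u).\tag{8}$$

This is a $(p,\tau)$-adversary, and its losses are convex and $\kappa$-smooth.

**Lemma 4.** *Suppose that $\varepsilon=\varepsilon_3>\varepsilon_2$. Then $\|\mathbf S_{t,c}\|\le2\mu$, the losses (8) have gradient norm at most $4$, and every sparse phase has $\Pi_b\ge\varepsilon L/400$.*

*Proof.* Since $\varepsilon_2<\varepsilon\le H^{-1/4}$, we have $\kappa<\varepsilon^3H\le1/\varepsilon$. Since $\varepsilon\le\kappa/(M\tau)$, we have $\mu\ge2\tau/\kappa$. Thus $\|\mathbf S_{t,c}\|\le\mu+1/\kappa\le2\mu$, and the gradient norm is at most $\sqrt{\pi^2/6+9}<4$.

Let $\bar{\mathbf S}_t$, $\bar{\mathbf w}_t$ and $\bar{\mathbf u}_t$ be the averages over cells of $\mathbf S_{t,c}$, $\mathbf w_{t,c}$ and $\hat{\mathbf u}_{t,c}$. All these vectors are entrywise nonnegative. The cells have equal size and $h$ is convex, so $\Pi_b\ge\Pi^\ell+\Pi^S+\Pi^h$, where

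$$\Pi^\ell=\frac1n\sum_{t,i}\ell_b(\mathbf y_{t,i}),\qquad\Pi^S=\frac1\mu\sum_t\langle\bar{\mathbf S}_{t-\tau},\bar{\mathbf u}_t\rangle,\qquad\Pi^h=\frac1p\sum_{t,c}h(\hat{\mathbf u}_{t,c}).$$

All three terms are nonnegative. Put $W=\frac1p\sum_{t,c}\|\mathbf w_{t,c}\|^2$. Then $\Pi^h\ge\kappa W/2$ and $\sum_t\|\bar{\mathbf w}_t\|^2\le W$.

*Step 1: the cost controls the network-wide sum.* Expanding the square gives

$$\begin{aligned}\|\bar{\mathbf S}_L\|^2&=2\sum_t\langle\bar{\mathbf S}_{t-\tau},\bar{\mathbf w}_t\rangle+\sum_{|t-r|<\tau}\langle\bar{\mathbf w}_t,\bar{\mathbf w}_r\rangle\\&\le2\mu\Pi^S+2\tau W\ \le\ 2\mu\Pi^S+\frac{4\tau}\kappa\Pi^h\ \le\ 2\mu\Pi_b.\end{aligned}\tag{9}$$

The first inequality uses $\bar{\mathbf w}_t\le\bar{\mathbf u}_t$ entrywise and $2\langle\bar{\mathbf w}_t,\bar{\mathbf w}_r\rangle\le\|\bar{\mathbf w}_t\|^2+\|\bar{\mathbf w}_r\|^2$.

*Step 2: filling a cell's sum is expensive.* Call cell $c$ *full* if $\|\mathbf S_{L,c}\|\ge\mu$, and let $\theta$ be the fraction of full cells.

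Inner products between the sums of different cells are nonnegative, so $\|\bar{\mathbf S}_L\|^2\ge\theta\mu^2/p$. By (9), $\Pi_b\ge\theta\mu/(2p)$.

By Cauchy–Schwarz, a full cell has $\sum_t\|\mathbf w_{t,c}\|^2\ge\mu^2/L$. Hence also $\Pi_b\ge\kappa W/2\ge\theta\kappa\mu^2/(2L)$.

Substituting $\mu$ and using $ML\le2\varepsilon^2H$, these two bounds give

$$\frac{\Pi_b}{\varepsilon L}\ge\frac\theta2\max\Big\{\frac1{pH\varepsilon^4},\ \frac\kappa{H^2\varepsilon^7}\Big\}\ge\frac\theta2,\tag{10}$$

where the last step is the third constraint in the definition of $\varepsilon_3$.

*Step 3: otherwise the sum concentrates on few coordinates.* Suppose that $\Pi_b<\alpha\varepsilon L$ with $\alpha=1/400$. By (7),

$$\frac1p\sum_{t,c}\hat{\mathbf u}_{t,c}(A_b)\ge L-2\Pi^\ell/\varepsilon\ge(1-2\alpha)L.$$

The norm $\|\mathbf S_{t,c}\|$ is nondecreasing in $t$. So $\mathbf w_{t,c}\ne\hat{\mathbf u}_{t,c}$ only if $c$ is full or $\|\hat{\mathbf u}_{t,c}\|>1/\kappa$. By (10), at most $2\alpha pL$ pairs $(t,c)$ are of the first kind. A pair of the second kind has $h(\hat{\mathbf u}_{t,c})\ge1/(2\kappa)\ge\varepsilon/2$, so there are at most $2\alpha pL$ of these as well.

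It follows that $\bar{\mathbf S}_L(A_b)\ge(1-6\alpha)L$. Using (9) and $|A_b|\le J$,

$$\Pi_b\ge\frac{\|\bar{\mathbf S}_L\|^2}{2\mu}\ge\frac{(1-6\alpha)^2L^2}{2\mu J}=\frac{(1-6\alpha)^2}{288}\,\varepsilon L>\alpha\varepsilon L,$$

a contradiction. ∎

**Remark 4.** Inequality (10) explains the exponent $5/7$. Learners can weaken the correlation charge by making the cells' sums large and nearly orthogonal. They then pay either their own cell's charge, which is the first term, or the quadratic penalty, which is the second.

The next lemma recovers the oblivious bound of Aggarwal (2026) within our construction.

**Lemma 5.** *Suppose that $\varepsilon=\varepsilon_2$, and let all losses in phase $b$ be $\ell_b(\mathbf y)+h(\mathbf u)$. Then every sparse phase has $\Pi_b\ge\varepsilon L/1200$.*

*Proof.* Consider a decision in a sparse phase. If $\ell_b(\mathbf y)\ge\varepsilon/4$, its loss is at least $\varepsilon/4$. Otherwise (7) and (5) give $\|\mathbf u\|^2\ge1/(4J)\ge1/(576\varepsilon^2H)$. Since $\varepsilon^4H\le1$ and $\varepsilon^3H\le\kappa$, we get $\|\mathbf u\|\ge\varepsilon/24$ and $\kappa\|\mathbf u\|^2\ge\varepsilon/576$. Hence $h(\mathbf u)\ge\varepsilon/1152$. ∎

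**Proof of (6) when $\varepsilon>\varepsilon_1$.** One of Lemmas 4 and 5 applies. In both cases the losses are nonnegative on $\mathcal K_0$, so Lemma 3 gives $\mathbb E\sum_b\Pi_b\ge BL\varepsilon/2400$.

Take the comparator $\mathbf y^*=B^{-1/2}(\sigma_1,\dots,\sigma_B)$, $\mathbf u^*=(1/N,\dots,1/N)$. Every $\ell_b$ vanishes at $\mathbf y^*$, so every loss is at most $3\|\mathbf u^*\|=3/\sqrt N\le\varepsilon/4800$ there. Therefore

$$\frac1{n^2}\sum_i\mathbb E[\mathrm{Regret}_i]\ge\frac{BL\varepsilon}{4800}\ge\frac{\varepsilon T}{9600},$$

which implies (6).

**Proof of (6) when $\varepsilon=\varepsilon_1$.** We use the standard delay argument. Take two nodes at distance $\Delta$. One of them, say $i$, is at distance at least $\Delta/2$ from every node in a set $F$ with $|F|\ge n/2$.

Let $L'=\min\{T,\max\{1,\lceil\Delta/2\rceil\}\}\ge\varepsilon^2T/3$, and form $B'=\lfloor T/L'\rfloor$ segments of $L'$ rounds. In segment $r$, the nodes in $F$ receive the linear loss $\xi_rB^{-1/2}\sum_ay_a$, where the $\xi_r$ are independent uniform signs. All other losses are zero.

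No information about $\xi_r$ reaches learner $i$ before its last decision in segment $r$, so its expected loss is zero. The function $B^{-1/2}\sum_ay_a$ has range $[-1,1]$ on $\mathcal K_0$. By Khintchine's inequality,

$$\mathbb E[\mathrm{Regret}_i]=|F|\,L'\,\mathbb E\Big|\sum_r\xi_r\Big|\ge\frac n2L'\sqrt{B'/2}\ge\frac n4\sqrt{L'T}\ge\frac{n\varepsilon T}7 .$$

This completes the proof of Theorem 1. ∎

### Proof of Theorem 2

By scaling, let $G=D=1$ and $\beta=\kappa$. The bound $2nT$ is immediate from Assumptions 1 and 2.

Like Wang et al. (2023), we compare the learners with a virtual centralized learner. For $t$ in block $b$, it plays $\bar{\mathbf x}_t=\nabla\varphi(-\eta\mathbf z_{\max\{t_b,0\}})$. Put $\rho=2(k+\Delta)$. The next lemma is the usual potential argument for FPL (Abernethy et al. 2014), with a delay.

**Lemma 6.** *On every run and for every $\mathbf x\in\mathcal K$, we have $\sum_t\langle\mathbf g_t,\bar{\mathbf x}_t-\mathbf x\rangle\le2\sqrt{\Lambda\rho T}$.*

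*Proof.* For $t$ in block $b$, we have $0\le t-1-\max\{t_b,0\}\le\rho-1$. Hence $\|\bar{\mathbf x}_t-\nabla\varphi(-\eta\mathbf z_{t-1})\|\le\Lambda\eta(\rho-1)$. Since $\varphi$ is $\Lambda$-smooth,

$$\varphi(-\eta\mathbf z_t)\le\varphi(-\eta\mathbf z_{t-1})-\eta\langle\mathbf g_t,\bar{\mathbf x}_t\rangle+\Lambda\eta^2\rho .$$

Sum over $t$. We have $\varphi(\mathbf 0)\le1$, and $\varphi(-\eta\mathbf z_T)\ge-\eta\langle\mathbf z_T,\mathbf x\rangle$ because $\nu$ has mean zero. The sum in the lemma is therefore at most $1/\eta+\Lambda\eta\rho T=2\sqrt{\Lambda\rho T}$. ∎

**Lemma 7.** *Algorithm 1 satisfies $\mathbb E[\mathrm{Regret}_i]/(nT)\le6\sqrt{\Lambda(k+\Delta)/T}+e$, where one may take*

- *(a) $e=(Mk)^{-1/2}$ if $q=1$;*
- *(b) $e=\kappa/(Mk)$ if $q=1$ and $k\le\tau$;*
- *(c) $e=3(qMk)^{-1/2}+2\kappa q/(Mk)$ for any $q\le p$.*

*Proof.* Apply smoothness between $\mathbf x_{t,j}$ and $\mathbf x_{t,i}$, and convexity between $\mathbf x_{t,j}$ and $\mathbf x$. This gives

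$$f_{t,j}(\mathbf x_{t,i})-f_{t,j}(\mathbf x)\le\langle\nabla_{t,j},\bar{\mathbf x}_t-\mathbf x\rangle+\underbrace{\langle\nabla_{t,j},\mathbf x_{t,i}-\bar{\mathbf x}_t\rangle+\frac\kappa2\|\mathbf x_{t,i}-\mathbf x_{t,j}\|^2}_{R_{t,j}}.$$

Average over $j$ and sum over $t$. Lemma 6 bounds the first term for all $\mathbf x$ simultaneously. At most $\min\{T,\rho\}\le\sqrt{\rho T}$ rounds lie in blocks with $t_b<0$, and $R_{t,j}\le2$ in these rounds. These two contributions total at most $4\sqrt{\Lambda\rho T}\le6\sqrt{\Lambda(k+\Delta)T}$.

Now fix a round $t$ in a block with $t_b\ge0$. Condition on $\omega$ and on the perturbations drawn for earlier blocks. This fixes all decisions and losses before block $b$, and hence $\bar{\mathbf x}_t$. The groups' averages in block $b$ are conditionally independent, with mean $\bar{\mathbf x}_t$ and mean squared deviation at most $1/s$.

(a) All learners play the same point and $s=Mk$. So $\mathbb ER_{t,j}\le\mathbb E\|\mathbf x_{t,i}-\bar{\mathbf x}_t\|\le s^{-1/2}$.

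(b) In addition, $t-\tau\le(b-1)k$, so the conditioning fixes $f_{t,j}$. Hence
$$\mathbb ER_{t,j}=\mathbb E\langle\nabla f_{t,j}(\mathbf x_{t,i})-\nabla f_{t,j}(\bar{\mathbf x}_t),\ \mathbf x_{t,i}-\bar{\mathbf x}_t\rangle\le\kappa/s.$$

(c) Suppose that $j$ is outside the group of $i$. Groups are unions of cells, so both $f_{t,j}$ and $\mathbf x_{t,j}$ are functions of the average played by the group of $j$. Thus $\nabla_{t,j}$ is conditionally independent of $\mathbf x_{t,i}$. The inner product in $R_{t,j}$ has mean zero, and $\mathbb ER_{t,j}\le\kappa/s$.

If $j$ is in the group of $i$, then $\mathbb ER_{t,j}\le s^{-1/2}$ as in (a). This case covers at most a fraction $2/q$ of the nodes. Finally, $q\le n\le Mk$ gives $s\ge Mk/(2q)$, and (c) follows. ∎

It remains to choose $k$ and $q$. Let $X=H/\Lambda$, and for $\delta>0$ let $k(\delta)=\lceil\delta^2T/\Lambda\rceil$. Then $Mk(\delta)\ge\delta^2X$, and every $k\le k(\delta)$ satisfies

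$$\sqrt{\Lambda(k+\Delta)/T}\le\delta+\sqrt{\Lambda(1+\Delta)/T}.$$

We distinguish which term of (2) attains $\Psi(X)$.

- **First term.** Take $\delta=X^{-1/4}$, $k=k(\delta)$ and $q=1$. Part (a) gives $e\le\delta$.
- **Second term.** Take $\delta=(\kappa/X)^{1/3}$, $k=\min\{\tau,k(\delta)\}$ and $q=1$. Part (b) gives $e\le\delta+\kappa/(M\tau)$.
- **Third term.** Take $\delta=\Psi(X)$, $k=k(\delta)$ and $q=\lceil1/(\delta^4X)\rceil$. Since $(pX)^{-1/4}\le\delta\le X^{-1/4}$, we have $q\le p$ and $q\le2/(\delta^4X)$. Part (c) gives $e\le3\delta+4\kappa/(\delta^6X^2)\le7\delta$.

In each case $6\delta+e\le13\Psi(X)$, which proves (4). ∎

## Conclusion and Future Work

On sets with an $\mathcal O(1)$-stable perturbation, and with unrestricted messages, we have determined up to a constant the optimal regret of distributed projection-free learning with smooth losses against every $(p,\tau)$-adversary. Sampling and blocking remain optimal throughout, provided the amount of sharing is tuned to what the losses observe. A single learner facing fully adaptive losses of constant smoothness gains nothing from that smoothness. A large network facing locally adaptive losses recovers part of the gain by letting its learners disagree.

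Two questions remain open here. Our upper bound forwards all gradients and answers, and we do not know whether gossip with one $d$-dimensional message per round attains it. We also do not know the optimal dependence on $\Lambda$ when the stability grows with the dimension.

## References

Abernethy, J.; Lee, C.; Sinha, A.; and Tewari, A. 2014. Online Linear Optimization via Smoothing. In *COLT*.

Aggarwal, V. 2026. Sharp Oracle-Regret Tradeoffs for Projection-Free Online Convex Optimization. arXiv:2610.00254.

Hardt, M.; and Ullman, J. 2014. Preventing False Discovery in Interactive Data Analysis Is Hard. In *FOCS*.

Hazan, E.; and Kale, S. 2012. Projection-free Online Learning. In *ICML*.

Hazan, E.; and Minasyan, E. 2020. Faster Projection-free Online Learning. In *COLT*.

Jaggi, M. 2013. Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization. In *ICML*.

Kalai, A.; and Vempala, S. 2005. Efficient Algorithms for Online Decision Problems. *Journal of Computer and System Sciences*, 71(3): 291–307.

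Lan, G. 2013. The Complexity of Large-scale Convex Programming under a Linear Optimization Oracle. arXiv:1309.5550.

Sinha, M. 2026. Lower Bounds for Linear-Oracle Online Learning. arXiv:2609.38375.

Wan, Y.; Tu, W.-W.; and Zhang, L. 2020. Projection-free Distributed Online Convex Optimization with $\mathcal O(\sqrt T)$ Communication Complexity. In *ICML*.

Wan, Y.; Wei, T.; Xue, B.; Song, M.; and Zhang, L. 2024. Optimal and Efficient Algorithms for Decentralized Online Convex Optimization. arXiv:2402.09173.

Wang, Y.; Wan, Y.; Zhang, S.; and Zhang, L. 2023. Distributed Projection-Free Online Learning for Smooth and Convex Losses. In *AAAI*.

Weibel, J.; Gaillard, P.; Koolen, W. M.; and Taylor, A. 2026. An $\Omega(T^{3/4})$ Lower Bound for Projection-Free Online Learning with Linear Minimization Oracles. arXiv:2610.37845.

Yuan, D.; Proutiere, A.; and Shi, G. 2026. Multi-agent Online Optimization. arXiv:2612.43892.

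Zhang, W.; Zhao, P.; Zhu, W.; Hoi, S. C. H.; and Zhang, T. 2017. Projection-free Distributed Online Learning in Networks. In *ICML*.
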